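# Cache-Aided Coding with Perfect Privacy: A Public Placement Phase Costs a Factor of $|\mathcal X|$ in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cache-aided delivery with perfect privacy when the adversary also listens to the placement phase. A server holds $N$ files of $F$ bits, correlated with a private attribute $X$ that takes $m$ values. Each of $K$ users shares a key with the server and keeps $B$ bits computed from the placement transmission. That transmission and the delivered message must be jointly independent of $X$. We show that, with $m$ key values, the optimal average delivery length is at most $m$ times the optimum for a hidden placement, plus $\lceil\log m\rceil$ bits. Our main result is that the factor $m$ cannot be improved. For every $m\ge2$ and $\varepsilon>0$, we construct a source with a large fixed number of users and a number of correlated files exponential in $F$. For this source a hidden placement gives length $(1\pm\varepsilon)B$, whereas every code with a public placement and $T$ key values needs at least $(1-\varepsilon)mB-(m-1)\log T$ bits. A simple code meets this bound, up to about $2\varepsilon mB$, for $T=m2^\kappa$ and all integers $0\le\kappa\le B$. Finally, for any key size fixed in advance, we give a source with a fixed number of files, independent given $X$, on which the loss is a factor of at least $(1-\varepsilon)m/2$.

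## I. Introduction

We consider the model of Zamani and Skoglund [1], which adds a privacy constraint to coded caching [2]. A server stores a database $Y=(Y_1,\dots,Y_N)$ that is correlated with a private attribute $X$. It first fills the caches of $K$ users. After learning their demands, it broadcasts one message $C$ from which every user recovers its file. The server and the users share a secret key, and $C$ must be independent of $X$.

The codes in [1] have two parts: $X$ is sent under a one-time pad, and a non-private codeword is sent through a functional representation. With $|\mathcal X|$ key values, a non-private codeword of $\ell$ bits becomes a private one of about $\ell+2\log|\mathcal X|$ bits. Privacy is therefore almost free when $|\mathcal X|$ is small.

This conclusion assumes that the adversary misses the placement phase. Remarks 11 and 14 of [1] suggest that, if it does not, the same two-part construction can be used to fill the caches. We determine how much of the conclusion survives. The difficulty is that the adversary remembers the entire placement transmission, while each user keeps only a cache.

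The two-part construction is due to Shkel, Blum and Poor [3]. Its cache-aided version is improved by minimum entropy coupling in [1], [4], and [4] leaves new converse bounds as future work. In [5], several messages are made jointly private by conditioning each on its predecessors, but the decoder must then keep the earlier messages. Secure delivery [6] and coded caching with file and demand privacy [7] store secret keys in the caches during an unobserved placement. The closest model is that of Nafea and Yener [8], whose adversary taps a limited number of symbols in both phases and must learn nothing about the files. Here the adversary sees every symbol and only $X$ is protected. We know of no earlier lower bound for this setting.

Our contributions are as follows.

**(i)** In Section II, we formulate the problem with a public placement.

**(ii)** In Section III, we collect the tools used in the proofs.

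**(iii)** In Section IV, we prove three results, with $m=|\mathcal X|$.

- For every source, a public placement costs at most a factor $m$ plus $\lceil\log m\rceil$ bits. The first upper bound of [1], which is a sum over the values of $X$, remains achievable.
- The factor $m$ is sharp. On a source with many users and exponentially many correlated files, we determine the whole trade-off between key length and delivery length, up to an arbitrarily small relative error. The converse covers all randomized, nonlinear, variable-length codes.
- For any key size fixed in advance, a factor of nearly $m/2$ is already necessary for a source with a fixed number of conditionally independent files.

Section V concludes, and Appendix A contains the complete proofs.

## II. System Model and Problem Formulation

All random variables take finitely many values, logarithms are binary, and $[n]=\{1,\dots,n\}$. The pair $(X,Y)$ has law $P$. The attribute $X$ takes each value in $[m]$ with positive probability, where $m\ge2$. There are $N\ge K$ files of $F$ bits, and each cache holds $B=MF$ bits. The key $W$ is uniform on $[T]$ and independent of $(X,Y)$. The server knows $(X,Y,W)$ and may use private randomness.

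For each demand vector $d\in[N]^K$, the server sends a word $C$ from a prefix-free set. User $k$ must recover $Y_{d_k}$ with probability one from its cache $Z_k$ and from $(W,C,d)$. A code has length $\alpha$ if the codeword length $\ell(C)$ satisfies
$$\mathbb E[\ell(C)\mid W=w]\le\alpha\qquad\text{for all } w \text{ and } d.$$

With a **hidden placement**, which is the model of [1], the caches are $Z_k=\theta_k(Y)\in\{0,1\}^B$ and we require
$$I(X;C)=0\qquad\text{for every } d. \tag{1}$$

With a **public placement**, the server broadcasts a random variable $V$ before the demands are known. User $k$ keeps the key and $Z_k=\theta_k(V,W)\in\{0,1\}^B$, and discards $V$. The server may use $V$ and all of its earlier randomness when it forms $C$. We require
$$I(X;V,C)=0\qquad\text{for every } d. \tag{2}$$

We write $\mathbb L(P,T)$ and $\mathbb L_{\rm pub}(P,T)$ for the infimum of $\alpha$ in the two models. The infimum is $+\infty$ if no code exists.

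**Remark 1.** The size of $V$ is unrestricted and is not charged. Only one delivery takes place. Our lower bounds on $\mathbb L_{\rm pub}$ use only the length averaged over the key.

**Example 1.** Making each phase private separately does not give (2). Let $X$ and $Y_1$ be independent uniform bits and let $Y_2=Y_1\oplus X$. Each $Y_i$ is independent of $X$ and is thus a valid functional representation of itself. Sending $Y_1$ in one phase and $Y_2$ in the other reveals $X$.

## III. Preliminaries and Background

**Lemma 1** (Functional Representation Lemma [3, Lemma 1]). *For any pair $(X,C')$ there is a random variable $U$, independent of $X$, such that $C'$ is a function of $(X,U)$ and $|\mathcal U|\le m(|\mathcal C'|-1)+1$.*

A *non-private scheme* consists of placement maps $\theta_k(Y)$ and, for each $(x,d)$, a possibly randomized codeword $C'_{x,d}$ computed from $Y$. When $Y\sim P_{Y|X=x}$, every user who knows $(x,d)$ must recover its file from its cache and $C'_{x,d}$. If all codewords have $\ell$ bits, sending $X+W \bmod m$ and $U$ gives the two-part bound of [1]:
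$$\mathbb L(P,m)\le \ell+2\lceil\log m\rceil. \tag{3}$$

We also recall the scheme of [2]. Suppose the files have $f$ bits, each user caches a fraction $\mu$ of the library, $K\mu$ is a positive integer, and $\binom K{K\mu}$ divides $f$. Then every demand is served by XORs of subfiles of total length
$$f\,\frac{K(1-\mu)}{1+K\mu}\le f\Big(\frac1\mu-1\Big). \tag{4}$$

Next, define the random variables
$$h(U_1|U_2)=-\log\Pr(U_1|U_2),\qquad \iota(U_1;U_2|U_3)=h(U_1|U_3)-h(U_1|U_2,U_3).$$
Their means are the conditional entropy and the conditional mutual information. They obey the chain rules pointwise, and $h\ge0$.

In the proofs $B\to\infty$ with the other design parameters fixed, and $O(1)$ denotes a bound that does not depend on $B$, $T$ or the code. We write $\xi\preceq\eta$ if $\mathbb E(\xi-\eta)^+=O(1)$. This relation is transitive. It is preserved by sums and maxima of boundedly many terms, and by multiplication by the indicator of any event. We have $\mathbb E\xi^+\le\log(1+\mathbb E2^\xi)$, $\mathbb E2^{-\iota}\le1$ and $\mathbb E2^{h(U_1|U_2)}\le|\mathcal U_1|$. Hence
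$$0\preceq\iota,\qquad h(U_1|U_2,U_3)\preceq h(U_1|U_3),\qquad h(U_1|U_2)\preceq\log|\mathcal U_1|,\qquad \mathbb E\iota^+\le\mathbb E\iota+1. \tag{5}$$

The next lemma is the leftover hash lemma [9] with a seed that may depend on the source.

**Lemma 2.** *Let $(S,Q,a)$ be jointly distributed with $S\in\mathbb F_q^n$. Let $A$ be a function of $a$ that is uniform on $\mathbb F_q^{u\times n}$, and let $\mathcal F=\{h(S|Q)\ge2u\log q\}$. Then*
$$\mathbb E\big[1_{\mathcal F}\,(u\log q-h(AS|Q,a))^+\big]\le I(a;S,Q)+2.$$

The last lemma gives the almost invariant subspaces used in interference alignment. It is a deterministic form of the monomial construction that Yao and Jafar [10] use for linear computation broadcast.

**Lemma 3.** *For every $r$ and $\delta>0$ there is an integer $\Delta$ with the following property. For any $\tau_1,\dots,\tau_r\in\mathbb F_{2^f}$ and any integer $1\le e\le f-\Delta$, there are $\mathbb F_2$-subspaces $\Lambda,\Lambda^+$ of $\mathbb F_{2^f}$ with $\tau_i\Lambda\subseteq\Lambda^+$ for all $i$, $\dim\Lambda\ge e$, and $\dim\Lambda^+\le(1+\delta)(e+\Delta)$.*

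Both lemmas are proved in Appendix A.

## IV. Main Results

We first give a code for every source. We then show that it is optimal in the worst case, and finally consider conditionally independent files.

### A. A design based on dummy databases

**Theorem 1.** *Let $\kappa\ge0$ be an integer. Consider a non-private scheme in which each $C'_{x,d}$ is a head of exactly $\kappa$ bits followed by a tail from a prefix-free set that depends only on $(x,d)$. Let $\ell_{x,d}$ be the expected length of the tail under $P_{Y|X=x}$. Then*
$$\mathbb L_{\rm pub}(P,m2^\kappa)\le\lceil\log m\rceil+\kappa+\max_d\sum_{x}\ell_{x,d}. \tag{6}$$
*In particular, for every source and every $T$,*
$$\mathbb L_{\rm pub}(P,m)\le m\,\mathbb L(P,T)+\lceil\log m\rceil. \tag{7}$$
*Moreover, whenever the scheme of [2] applies, its codeword $C'$ satisfies*
$$\mathbb L_{\rm pub}(P,m)\le\max_d\sum_xH(C'|X=x)+1+\lceil\log m\rceil. \tag{8}$$

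*Sketch of proof:* The server publishes the true database together with a dummy database for each other value of $X$. It encrypts the true head and sends all $m$ tails. See Appendix A for the complete proof.

The right side of (8) is the first bound of [1, Theorem 3], which therefore survives a public placement. For a hidden placement, (3) shows that the sum over $x$ can be wasteful. We show next that for a public placement it can be necessary.

### B. A matching lower bound

The source consists of $m$ libraries of very different sizes, and $X$ selects one of them. Fix integers $t_1<\dots<t_m$ and let $B$ be a multiple of their product. Put
$$f_x=B/t_x,\qquad n_x=t_x^2,\qquad q_x=2^{f_x},\qquad F=f_1,\qquad M=t_1. \tag{9}$$
Let $X$ be uniform on $[m]$. Given $X=x$, let $S$ be uniform on $\mathbb F_{q_x}^{n_x}$, so that $S$ has $t_xB$ bits. There is one file for each tuple $b=(b_1,\dots,b_m)\in\prod_x\mathbb F_{q_x}^{n_x}$, namely
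$$Y_b=\langle b_X,S\rangle, \tag{10}$$
padded with zeros to $F$ bits. Two further files contain $X$ and an independent uniform string $\sigma\in\{0,1\}^F$. Thus, for each $x$, the users request scalar linear functions of $S$, as in [11].

**Theorem 2.** *For every $m\ge2$ and $\varepsilon>0$ there are $K$ and $t_1,\dots,t_m$ such that the following holds for all sufficiently large multiples $B$ of $t_1\cdots t_m$. For the source (10) with a hidden placement,*
$$\mathbb L(P,m)\le(1+\varepsilon)B,\qquad \mathbb L(P,T)\ge(1-\varepsilon)B\quad\text{for all }T. \tag{11}$$
*With a public placement,*
$$\mathbb L_{\rm pub}(P,T)\ge(1-\varepsilon)mB-(m-1)\log T\quad\text{for all }T, \tag{12}$$
$$\mathbb L_{\rm pub}(P,m2^\kappa)\le(1+\varepsilon)mB-(m-1)\kappa\quad\text{for all integers }0\le\kappa\le B. \tag{13}$$

*Sketch of proof:* The upper bounds use interference alignment. For (12), privacy forces $(V,C)$ to have the same law under all values of $X$. Under $X=x$ we replay many deliveries against one cache. As long as the past messages have not revealed $S$, each decoded file is almost entirely new, and this information must come from the cache. The cache is exhausted after about $t_x$ deliveries. By then the messages must have revealed nearly all $t_xB$ bits of $S$, which is $B$ bits per message.

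The variables that certify this carry $O(t_x^2B)$ bits of relevant information, which is negligible compared with $t_{x+1}B$. We can therefore condition on them and repeat the argument under $X=x+1$. The $m$ contributions add, and each of the $m-1$ transitions loses at most $\log T+O(1)$ bits. The complete proof is in Appendix A.

Combining (7), (11) and (12) gives the exact worst-case factor.

**Corollary 1.** *For every $m\ge2$, over all $N\ge K$, $F$, $M$ and $P$ with $\mathbb L(P,m)>0$,*
$$\sup\frac{\mathbb L_{\rm pub}(P,m)-\lceil\log m\rceil}{\mathbb L(P,m)}=m.$$

**Example 2.** Let $X$ be one bit, and ignore the terms in $\varepsilon$. With a hidden placement, one key bit gives length $B$. With a public placement, keys of $1$, $B/2$ and $B$ bits give optimal lengths $2B$, $3B/2$ and $B$. To hide this single bit at no extra length, the key must be about as long as the message.

**Remark 2.** Theorem 2 is a worst-case statement. The number of users is very large but independent of $F$, and $N$ is exponential in $F$. The hidden-placement code in (11) is a two-part code whose placement is adapted to $X$. It does not apply the scheme of [2] to whole files. The theorem shows that no general transformation of non-private schemes can give a guarantee like (3) under a public placement.

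**Remark 3.** Lower bounds that add contributions from files of different scales appear in non-private caching with unequal file sizes [12]. There all scales are present at once. Here only one is present, and the server may couple the $m$ possible libraries differently for each demand.

### C. A special case: conditionally independent files

The loss does not depend on having exponentially many files.

**Theorem 3.** *For every $m\ge2$, $T_0\ge1$ and $\varepsilon>0$ there are $N\ge K$ and $M$ such that, for infinitely many $F$, there is a source whose files are independent given $X$ and for which*
$$\mathbb L(P,m)\le B,\qquad \mathbb L_{\rm pub}(P,T)\ge(1-\varepsilon)\frac m2B\quad\text{for all }T\le T_0.$$

*Sketch of proof:* Given $X=x$, the first $t_x^2$ files carry $B/t_x$ uniform bits each, one file contains $X$, and the others are zero. The scheme of [2] gives the upper bound. In the replay argument the decoded files now lose their novelty gradually, which costs a factor of two. See Appendix A.

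**Remark 4.** For this source, $T_0$ must be fixed before $N$ and $K$, because a larger key whose size is independent of $F$ removes the loss. We use random invertible mixing, a device familiar from private information retrieval [13].

Choose an integer $r$, independent of $F$, so that every subfile used for any $x$ consists of whole packets of $B/r$ bits. Append random packets to the nonzero file contents until they form a uniform binary matrix $S$ with $t_mr$ rows. Each codeword is then a function of $A_{x,d}S$ for a binary matrix $A_{x,d}$ with $r$ rows and full rank. Let the key consist of $W_1\in\mathbb Z_m$ and a uniform invertible matrix $\Phi$. Send
$$V=(X+W_1,\ \Phi^{-1}S),\qquad C=(X+W_1,\ A_{X,d}S).$$
The matrix $\Phi^{-1}S$ is uniform and independent of $(X,\Phi)$, and $A_{x,d}\Phi$ is a uniform full-rank matrix for every $x$. Since $A_{x,d}S=(A_{x,d}\Phi)(\Phi^{-1}S)$, condition (2) holds, with length $B+\lceil\log m\rceil$. By (12), no such shortcut exists for the source (10).

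## V. Conclusion

We have determined the worst-case cost of letting the adversary observe the placement phase in perfectly private cache-aided delivery. With $|\mathcal X|$ key values, it is a factor of exactly $|\mathcal X|$, up to an additive $\lceil\log|\mathcal X|\rceil$ bits. On the extremal source, encrypting part of the message and sending the rest once for each value of $X$ is asymptotically optimal for every key length up to the message length. For a fixed number of conditionally independent files, our bounds leave a factor of two undetermined.

## Appendix A

### Proof of Lemma 2:

Let $\varphi(S,Q,a)$ be the quantity inside the expectation. For each $(z,a)$, let $\pi_{z,a}$ be the conditional law of $AS$ given $Q=z$ and $a$, chosen arbitrarily if this pair has probability zero. Then
$$2^\varphi\le1+1_{\mathcal F}\,q^u\,\pi_{Q,a}(AS).$$

Fix $z$. Let $\mu$ be the restriction of $P_{S|Q=z}$ to its atoms of mass at most $q^{-2u}$, let $|\mu|\le1$ be its total mass, and put $\mu_A(o)=\mu\{s:As=o\}$. Distinct vectors collide under a uniform $A$ with probability $q^{-u}$, so
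$$\mathbb E_A\sum_o\big(\mu_A(o)-|\mu|q^{-u}\big)^2\le\sum_s\mu(s)^2\le q^{-2u}.$$
Hence $\mathbb E_A\max_o\mu_A(o)\le2q^{-u}$. It follows that $2^\varphi$ has mean at most $3$ under $P_{SQ}\times P_a$. The Donsker–Varadhan inequality gives $\mathbb E\varphi\le I(a;S,Q)+\log3$. ∎

### Proof of Lemma 3:

Let $L_j$ be the $\mathbb F_2$-span of the monomials of degree at most $j$ in $\tau_1,\dots,\tau_r$. Then $1\le\dim L_j\le(j+1)^r$. Choose $j_0$ with $(1+\delta)^{j_0}>(j_0+1)^r$, and set $\Delta=(j_0+1)^r$. Some $j<j_0$ then satisfies $\dim L_{j+1}\le(1+\delta)\dim L_j$.

Start from $\Lambda=\{0\}$. While $\dim\Lambda<e$, at most $(|\Lambda|-1)(|L_j|-1)<2^f-1$ nonzero elements $z$ satisfy $zL_j\cap\Lambda\ne\{0\}$. We can therefore add a new direct summand $zL_j$ to $\Lambda$. The process stops with $e\le\dim\Lambda<e+\Delta$. Take $\Lambda^+$ to be the sum of the corresponding spaces $zL_{j+1}$. ∎

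### Proof of Theorem 1:

Write $W=(W_1,W_2)\in\mathbb Z_m\times\{0,1\}^\kappa$. The server sets $Y^X=Y$ and draws $Y^x\sim P_{Y|X=x}$ independently for each $x\ne X$. Whatever the value of $X$, the tuple $(Y^1,\dots,Y^m)$ has law $\prod_xP_{Y|X=x}$. The server broadcasts
$$V=(X+W_1,Y^1,\dots,Y^m).$$
User $k$ finds $X$ and stores $\theta_k(Y^X)$.

On demand $d$, the server computes $C'_{x,d}$ from $Y^x$ for every $x$. It sends $X+W_1$, then the head of $C'_{X,d}$ added to $W_2$, and then the $m$ tails in order. This code is prefix-free, and each user recovers $X$ and $C'_{X,d}$. The databases and tails are jointly independent of $(X,W)$. The two padded variables are uniform and independent of the databases, the tails and $X$. This proves (2) and (6).

For (7), take a hidden-placement code of length $\alpha$. By (1), $\mathbb E[\ell(C)|X=x]\le\alpha$. Hence, for each $(x,d)$, some key value $w$ satisfies $\mathbb E[\ell(C)|X=x,W=w]\le\alpha$. The placement does not depend on the key, so fixing these values gives a non-private scheme. Apply (6) with $\kappa=0$.

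For (8), use the same construction with $\kappa=0$ and encode the $m$ independent codewords jointly by a Huffman code. ∎

### Proof of Theorem 2:

Let $\delta\le\min\{\varepsilon/5,1/5\}$ be the reciprocal of an integer, and set
$$\gamma=\frac{96m}{\delta^2},\qquad J=\frac{64\gamma}{\delta^3},\qquad t_0=0,\qquad t_x=\frac{(4t_{x-1}^2+4)J}{\delta}. \tag{14}$$
The users are indexed by the arrays $(k_{x,p})_{x\in[m],\,p\in[J]}$ with $k_{x,p}\in[\gamma t_x]$. Thus $K$ is independent of $B$, and $N\ge K$ for large $B$. When $x$ is fixed we drop it from $t_x,f_x,n_x,q_x$.

**Part 1: the upper bounds.** We adapt the alignment scheme of [10]. Fix $x$ and $d$. Let $\langle b^{(k)},S\rangle$ be the request of user $k$, with $b^{(k)}=0$ if it requests $X$ or $\sigma$. Draw independent uniform vectors $v_{k,i}\in\mathbb F_q^n$ for $i\in[t]$. User $k$ caches the $t$ symbols $\langle v_{k,i},S\rangle$, which occupy $B$ bits.

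Draw independent uniform scalars $\omega_{k,i}\in\mathbb F_q$ and put $\tau_{k,i}=v_{k,i}+\omega_{k,i}b^{(k)}$. The vectors $\tau_{k,i}$ are jointly independent of the scalars $\omega_{k,i}$. Let
$$\eta=\frac{\delta}{2mt_m},\qquad e=\Big\lceil\frac{f+\log(K/\eta)}t\Big\rceil.$$
Apply Lemma 3 to the $Ktn$ entries of the vectors $\tau_{k,i}$. With $\mathrm{Tr}$ the trace to $\mathbb F_2$, the server sends $\mathrm{Tr}(zS_l)$ for each coordinate $S_l$ of $S$ and each $z$ in a basis of $\Lambda^+$. For large $B$, the number of bits sent is at most
$$n(1+\delta)(e+\Delta)=(1+\delta)B+O(1)\le(1+2\delta)B.$$

For each $z\in\Lambda$, user $k$ can now compute $\mathrm{Tr}(z\langle\tau_{k,i},S\rangle)$. Subtracting the cached term leaves $\mathrm{Tr}(z\omega_{k,i}y)$, where $y$ is its request. These bits determine $y$ unless they all vanish at some $y'\ne0$. The trace form is nondegenerate and $\Lambda$ is independent of the scalars, so a fixed $y'\neq0$ has this property with probability at most $2^{-te}$. Hence some user fails with probability at most $K2^{f-te}\le\eta$. In particular, with probability at least $1-\eta$ over the cache vectors, some choice of scalars works for all users.

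We remove the randomness as in [14]. For each value of $\sigma$, draw an independent set of cache vectors for all $x$. Call $\sigma$ *bad for $d$* if, for some $x$, no choice of scalars works. This has probability at most $\delta/(2t_m)$. By Hoeffding's inequality, the fraction of bad values exceeds $\delta/t_m$ with probability at most $\exp(-2^{F-1}\delta^2/t_m^2)$. There are only $2^{O(B)}$ demands, and $F=B/t_1$. For large $B$ we can therefore fix all cache vectors so that this fraction is at most $\delta/t_m$ for every $d$. The placement is then a function of $Y$, since $Y$ determines $(X,\sigma,S)$.

The non-private codeword has three parts:

1. A block of $(1+2\delta)B$ bits. If $\sigma$ is good, it holds the alignment message for the first working choice of scalars, padded with zeros.
2. The string $\sigma$.
3. If $\sigma$ is bad, the vector $S$ padded to $t_mB$ bits.

Since $F\le\delta B$, its expected length is at most $(1+4\delta)B$. Taking the first $\kappa\le B$ bits as the head, (6) gives (13).

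For a hidden placement, send $\sigma$ in the clear, since it is independent of $X$. Given $\sigma$, the rest of the codeword has a fixed length, and we apply the two-part code of (3) to it. This gives $\mathbb L(P,m)\le(1+4\delta)B+2\lceil\log m\rceil$, which proves the first bound in (11).

**Part 2: the lower bounds.** We prove that every public-placement code of length $\alpha$ satisfies
$$\alpha\ge(1-4\delta)mB-(m-1)\log T-O(1). \tag{15}$$
This gives (12). Together with (7), it also gives the second bound in (11). We may assume $\alpha\le mB$ and $\log T\le2B$, since otherwise (15) is trivial.

Choose a random demand as follows. Let $a=(p,A_1,\dots,A_m)$, where the *pattern* $p$ is uniform on $[J]$, each $A_x$ is uniform on $\mathbb F_{q_x}^{\gamma t_x\times n_x}$, and all are independent. User $(k_{x,p})$ requests the file $b$ whose component $b_x$ is row $k_{x,p}$ of $A_x$, for every $x$. Write $R=(a,C)$.

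By (2), the law of $(V,R)$ given $X=x$ is the same for all $x$. We call it the common law. Given $X=x$, the variable $a$ is independent of $(V,W,S)$. Since the code is prefix-free, $H(C|a)\le\alpha$. An *auxiliary* is any random variable $G$ jointly distributed with a pair $(V,R)$ that has the common law.

**Lemma 4.** *Let $x\in[m]$, and let $G$ be an auxiliary with $I(G;V,R)\le4t_{x-1}^2B$ and $I(G;a|V)\le2mB$. For large $B$ there is an auxiliary $G'$ such that*
$$I(G';R)\ge I(G;R)+(1-4\delta)B-O(1), \tag{16}$$
$$I(G';a|V)\le I(G;a|V)+\log T+\log J, \tag{17}$$
$$I(G';V,R)\le4t_x^2B. \tag{18}$$
*If $G$ is constant, the term $\log T$ in (17) can be omitted.*

Start from a constant auxiliary and apply the lemma for $x=1,\dots,m$. Its hypotheses persist by (17) and (18). The final auxiliary $G$ has $I(G;a|V)\le(m-1)\log T+O(1)$. Since $a$ is independent of $V$,
$$(1-4\delta)mB-O(1)\le I(G;R)\le I(G;a)+H(C|a)\le I(G;a|V)+\alpha.$$
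This proves (15). ∎

### Proof of Lemma 4:

Put $g=4t_{x-1}^2$, $u=\gamma t$, $D=tB$ and $s=(1+\delta)t/J$. By (14), $s$ is an integer and $t=(g+4)J/\delta$. Note that
$$uf=\gamma B,\qquad Jsf=(1+\delta)B.$$
Adjoin $(W,S)$ to $(G,V,R)$ using their conditional law given $(V,R)$ and $X=x$. Then $G-(V,R)-(W,S)$ is a Markov chain.

**Step 1: the replay.** Draw $(V,W)$ once. Then run $J$ *phases*, independently given $(V,W)$. In phase $p$, draw $G_p$ from the law of $G$ given $(V,W)$ and pattern $p$. Then run $s$ *rounds* $j=(p,i)$, $i\in[s]$, independently given $(V,W,G_p)$. In round $j$, draw $(R_j,S_j)$ from the law of $(R,S)$ given $(V,W)$, $G=G_p$ and pattern $p$. Write $R_j=(a_j,C_j)$.

For a uniformly random round $j$, the tuple $(V,W,G_p,R_j,S_j)$ has the law of $(V,W,G,R,S)$. For each fixed $j$, the vector $S_j$ and the matrices in $a_j$ are uniform. Define
$$g_p=I(G_p;V,W,S_{p,1}),\qquad \lambda_p=I(a_{p,1};V,W,G_p,S_{p,1})+H(C_{p,1}|a_{p,1}).$$
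The Markov chain gives $I(G;V,W,S|p)\le I(G;V,R)$. With the independence of $a$ and $(V,W,S)$, it also gives
$$I(a;V,W,G,S|p)=I(a;G|V,W,S,p)\le I(G;R|V)\le I(G;a|V)+\alpha\le3mB.$$
Therefore
$$\frac1J\sum_pg_p\le gB,\qquad\frac1J\sum_p\lambda_p\le4mB. \tag{19}$$

Conditional independence has two consequences. If $U$ is a function of $V$, $W$ and the phases other than $p$, then
$$I(G_p;U,S_{p,i})\le g_p. \tag{20}$$
If $U$ is a function of $V$, $W$, $G_1,\dots,G_J$ and the rounds other than $j=(p,i)$, then
$$I(R_j;U)\le\lambda_p,\qquad I(a_j;U,S_j)\le\lambda_p. \tag{21}$$
We also apply these to conditional informations, using $I(U_1;U_2|U_3)\le I(U_1;U_2,U_3)$.

Let $\Pi_p=(G_p,R_{p,1},\dots,R_{p,s})$. Let $O_j=A_xS_j\in\mathbb F_q^u$, where $A_x$ is the matrix in $a_j$. Write $O_p$ for the list of all $O_{p,i}$, and $O_p^c$ for the list of their $c$-th entries.

**Step 2: one cache explains all of its outputs.** Fix $k\in[u]^J$. Consider a user with $k_{x,p}=k_p$ for all $p$, and let $Z$ be its cache. This is a function of $(V,W)$, so it is the same in every round. By decodability, $O_p^{k_p}$ is a function of $(Z,W,\Pi_p)$. Define
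$$\Psi_p=\big(W,\ \Pi_{<p},\ O_1^{k_1},\dots,O_{p-1}^{k_{p-1}}\big).$$
By (5),
$$h(Z|\Psi_p)\succeq h(Z|\Psi_p,\Pi_p)=h(O_p^{k_p}|\Psi_p,\Pi_p)+h(Z|\Psi_{p+1}).$$
Telescoping and using $h(Z|\Psi_1)\preceq B$ gives $\sum_ph(O_p^{k_p}|\Psi_p,\Pi_p)\preceq B$.

The variable $\Psi_p$ does not depend on $k_p$, and $h(O_p|\cdot)\preceq\sum_ch(O_p^c|\cdot)$. Writing $\operatorname{avg}_k$ for the average over $k\in[u]^J$, we obtain
$$\frac1u\operatorname{avg}_k\sum_ph(O_p|\Psi_p,\Pi_p)\preceq B. \tag{22}$$

**Step 3: a round with an unknown $S_j$ gives new outputs.** For fixed $k$ and $j=(p,i)$, let
$$Q_j=(\Psi_p,\ G_p,\ R_{p,<i},\ O_{p,<i}),\qquad\mathcal F_j=\{h(S_j|Q_j)\ge2uf\}.$$
The chain rule gives
$$h(O_p|\Psi_p,\Pi_p)=\sum_i\big[h(R_j,O_j|Q_j)-h(R_j|\Psi_p,G_p,R_{p,<i})\big].$$
In the bracket, the first term is at least $h(a_j|Q_j)+h(O_j|Q_j,a_j)$. The subtracted term is $\preceq h(a_j)+h(C_j|a_j)$. So the bracket is $\succeq uf\,1_{\mathcal F_j}-\xi_j$, where
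$$\xi_j=1_{\mathcal F_j}\big(uf-h(O_j|Q_j,a_j)\big)^++\iota(a_j;Q_j)^++h(C_j|a_j)\ \ge0.$$
Lemma 2, (5) and (21) give $\mathbb E\xi_j\le3\lambda_p+3$. Substituting in (22) yields
$$f\operatorname{avg}_k\sum_j1_{\mathcal F_j}\preceq B+\xi,\qquad\text{where }\ \xi=\frac1u\operatorname{avg}_k\sum_j\xi_j. \tag{23}$$
By (19), $Js\le2t$ and (14),
$$\mathbb E\xi\le\frac{24mB}\gamma+O(1)=\frac{\delta^2}4B+O(1).$$

**Step 4: the messages reveal some $S_j$.** Define
$$\Gamma=\max_{j=(p,i)}\iota(S_j;\Pi_{<p}),\qquad\mathcal E=\{\Gamma\le(1-\delta)D\}.$$
Neither depends on $k$. The rounds with $p=1$ show that $\Gamma\ge0$. Since $S_j$ is uniform,
$$h(S_j|Q_j)=D-\iota(S_j;\Pi_{<p})-\iota(S_j;Q_j|\Pi_{<p}).$$
On $\mathcal E\setminus\mathcal F_j$, the last information density therefore exceeds $\delta D-2uf\ge\delta D/2$.

We bound its mean by the chain rule. Reveal first $G_p$, then $R_{p,<i}$, and then the key and the outputs in $Q_j$. By (20) and (21),
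$$I(S_j;Q_j|\Pi_{<p})\le g_p+s\lambda_p+\log T+Jsf+suf.$$
By (19) and (14), the average of the right side over $j$ is at most
$$(g+4)B+s(4m+\gamma)B\le\Big(\frac\delta J+\frac{4\gamma}J\Big)D\le\frac{\delta^3}8D.$$
Markov's inequality and (5) now show that, for each $k$, the average of $\Pr(\mathcal E\setminus\mathcal F_j)$ over $j$ is at most $\delta^2/4+O(1/B)$.

Multiply (23) by $1_{\mathcal E}$ and take expectations. Since $Jsf=(1+\delta)B$,
$$(1+\delta)B\Big(\Pr(\mathcal E)-\frac{\delta^2}4\Big)\le B\Pr(\mathcal E)+\frac{\delta^2}4B+O(1).$$
Thus $\Pr(\mathcal E)\le3\delta/4+O(1/B)\le\delta$ for large $B$, and
$$\mathbb E\Gamma\ge(1-\delta)^2D. \tag{24}$$

**Step 5: the information per message.** Let $\mathbf S_{>p}$ list the vectors $S_j$ of all phases after $p$. For $j=(p',i)$, (5) gives
$$\iota(S_j;\Pi_{<p'})=\sum_{p<p'}\iota(\Pi_p;S_j|\Pi_{<p})\preceq\sum_{p=1}^J\iota(\Pi_p;\mathbf S_{>p}|\Pi_{<p})^+.$$
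Take the maximum over $j$ and then expectations. By (24) and (5),
$$\sum_pI(\Pi_p;\mathbf S_{>p}|\Pi_{<p})\ge(1-\delta)^2D-O(1).$$
For $j=(p,i)$, put $U_j=(\Pi_{<p},R_{p,<i},\mathbf S_{>p})$. The chain rule and (20) give
$$I(\Pi_p;\mathbf S_{>p}|\Pi_{<p})\le g_p+\sum_iI(R_j;U_j|G_p).$$
There are $Js=(1+\delta)t$ rounds, and $Jg\le\delta t$. Hence
$$\frac1{Js}\sum_jI(R_j;U_j|G_p)\ge\frac{(1-\delta)^2tB-JgB}{(1+\delta)t}-O(1)\ge(1-4\delta)B-O(1). \tag{25}$$

**Step 6: the new auxiliary.** Choose $j=(p,i)$ uniformly and independently. Identify $(G,R)$ with $(G_p,R_j)$, and let $G'=(G_p,j,U_j)$. The pair $(V,R)$ has the common law, so $G'$ is an auxiliary. The inequality
$$I(G';R)\ge I(G;R)+I(U_j;R|G,j)$$
and (25) prove (16).

The variable $G'$ is independent of $R$ given $(V,W,G,p)$. Therefore
$$I(G';a|V)\le I(G,W;a|V)+\log J.$$
This proves (17). If $G$ is constant, then $I(G,W;a|V)=I(W;a|V)=0$.

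Finally, the same conditional independence gives
$$I(G';V,R)\le I(G;V,R)+\log(Js)+\max_jI(U_j;V,W|G_p).$$
Expand the last term by the chain rule. Each $G_{p'}$ contributes at most $g_{p'}$ by (20). Each $R_{p',i'}$ contributes at most $\lambda_{p'}$ by (21). Each vector in $\mathbf S_{>p}$ contributes at most $D$. By (19),
$$I(G';V,R)\le(g+Jg+8mt+2t^2)B+O(1)\le4t^2B,$$
which is (18). ∎

### Proof of Theorem 3:

Fix $\delta\le\min\{\varepsilon/7,1/7\}$ and put $g_0=0$. For $x=1,\dots,m$, choose a power of two $t_x\ge(g_{x-1}+m+2)/\delta$, and set $g_x=g_{x-1}+4T_0mt_x/\delta$. Define $f_x,n_x,F,M$ by (9). Let $J=\lceil2t_m/\delta\rceil$, index the users by $k\in[n_m]^J$, and take $N=K+1$. Let $B$ be a large multiple of all the numbers $t_x\binom K{K/t_x}$. In this proof, $O(1)$ may depend on $T_0$.

Let $X$ be uniform. Given $X=x$, the first $n_x$ files carry $f_x$ independent uniform bits each, padded with zeros. We denote these contents by $S$. The last file contains $X$, and the others are zero.

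Apply the scheme of [2] to $S$ with $\mu=1/t_x$, treating requests for other files as requests for the first. It uses $B$ bits of cache, and by (4) its codeword has at most $B-f_x$ bits. By (3), $\mathbb L(P,m)\le B$ for large $B$.

Now take a public-placement code of length $\alpha\le mB$ with $T\le T_0$. For $p\in[J]$, consider the demand in which user $k$ requests file $k_p$. Let $C_p$ be the message for this demand, replaced by an erasure symbol if it is longer than $mB/\delta$. An erasure has probability at most $\delta$, and $H(C_p)\le\alpha$. By (2), the law of $(V,C_p)$ given $X=x$ does not depend on $x$. For a variable $G$ generated from $V$ alone, put
$$\phi(G)=\frac1J\sum_pH(C_p|G).$$

We claim that, for each $x$ and each such $G$ with $H(G)\le g_{x-1}B$, there is such a $G'$ with
$$H(G')\le g_xB,\qquad\phi(G')\le\phi(G)-\big(\tfrac12-3\delta\big)B+O(1). \tag{26}$$
We have $0\le\phi\le\alpha$. Starting from a constant $G$, $m$ applications of (26) give $\alpha\ge m(\tfrac12-3\delta)B-O(1)$, which proves the theorem.

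To prove the claim, condition on $X=x$, drop the index $x$, and write $g=g_{x-1}$. Draw $(V,W)$, and draw $G$ from $V$. Independently given $(V,W)$, draw a copy $S^*$ of $S$ and, for every $p$, a pair $(C_p,S_p)$. Fix distinct patterns $p_1,\dots,p_{2t}$ and a user $k\in[n]^J$ with cache $Z$. Abbreviate $C_{p_i}$ by $C_{(i)}$, and let $O_i$ be file $k_{p_i}$ of $S_{p_i}$.

Only an erasure prevents decoding, so $H(O_i|Z,W,C_{(i)})\le\delta f$. Telescoping as in Step 2 above, with $2tf=2B$, gives
$$(1+2\delta)B\ge\sum_{i=1}^{2t}H(O_i|W,G,C_{(\le i)},O_{<i}). \tag{27}$$
The conditioning in the $i$-th term does not depend on $k_{p_i}$. The average of that term over $k_{p_i}\in[n]$ is therefore at least
$$\frac1nH(S_{p_i}|W,G,C_{(\le i)},O_{<i})\ge\frac1n\Big[tB-(g+m+2)B-\log T-I(S^*;C_{(<i)}|G)\Big].$$
Here we used that $(S_{p_i},G,C_{(<i)})$ and $(S^*,G,C_{(<i)})$ have the same law. Moreover,
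$$I(S^*;C_{(<i)}|G)\le\sum_{l<i}\rho_l,\qquad\text{where }\ \rho_l=I(C_{(l)};S^*,C_{(<l)}|G).$$
Average (27) over $k$ and over all sequences of distinct patterns. Let $\rho$ be the largest of the averaged $\rho_l$. Since $n=t^2$ and $(g+m+2)/t\le\delta$,
$$(1+2\delta)B\ge2B-2\delta B-2\rho-O(1).$$
Thus $\rho\ge(\tfrac12-2\delta)B-O(1)$.

Consequently we can fix $l\le2t$ and $p_1,\dots,p_{l-1}$ so that $U=(S^*,C_{(<l)})$ has the following property: the average of $I(C_p;U|G)$ over the remaining patterns $p$ is at least $\rho$. These patterns form a fraction at least $1-\delta$ of $[J]$. The alphabet of $U$ has logarithm at most $4mtB/\delta$.

Given $V$, draw independently for each $w\in[T]$ a fresh variable $U_w$ from the law of $U$ given $V$ and $W=w$. Use a fixed value if this condition has probability zero. Then $G'=(G,U_1,\dots,U_T)$ is generated from $V$ alone, and $H(G')\le g_xB$. For each remaining pattern $p$, the triples $(C_p,G,U_W)$ and $(C_p,G,U)$ have the same law. Hence
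$$H(C_p|G')\le H(C_p|G',W)+\log T\le H(C_p|G,U)+\log T.$$
For the patterns $p_1,\dots,p_{l-1}$ we use $H(C_p|G')\le H(C_p|G)$. It follows that $\phi(G')\le\phi(G)-(1-\delta)\rho+\log T$, which proves (26). ∎
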